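\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dts}{\mathcal{T}}
\newcommand{\product}{\mathcal{P}}
\newcommand{\scc}{\mathcal{U}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\penexp}{g_{\mathrm{exp}}}
\newcommand{\pisur}{\pi_{\mathrm{sur}}}
\newcommand{\stratoff}{C_{\product}}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
A Short Proof of Offline Optimality for Finite Deterministic Systems\\ with Random Penalties and Temporal Logic Constraints
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Svore\v{n}ov\'{a}, \v{C}ern\'{a} and Belta constructed an offline strategy that satisfies a given satisfiable Linear Temporal Logic surveillance formula in a finite deterministic system with random penalties. Their theorem states that, among such strategies that do not observe the penalties, it minimizes the expected average penalty per surveillance cycle. We give a short proof, which replaces each penalty by its limiting mean and then counts turns around one cycle. It uses no Markov decision processes, games or concentration bounds, and it shows that round $i$ of the strategy needs only $i$ surveillance cycles. The formula for the mean penalty in the original paper has to be corrected for the theorem to hold. We give examples showing this, and showing that the online variant of the strategy need not be optimal.
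\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) describes which infinite behaviors of a system are acceptable, and automata-based methods find such a behavior in a finite transition system~\cite{baier}. A robot on a surveillance mission usually has many acceptable routes, and one would like to select the cheapest. If the costs are random and change with time, this appears to be a problem of stochastic control.

Svore\v{n}ov\'{a}, \v{C}ern\'{a} and Belta~\cite{scb13} studied the case in which every state carries a penalty that evolves as a Markov chain. Their offline strategy is played in rounds. Each round visits an accepting state of an automaton and then follows a cheapest cycle for some time. Their main theorem \cite[Theorem~1]{scb13} says that this strategy minimizes the expected average penalty per surveillance cycle, among strategies that satisfy the formula and do not observe the penalties. The proof passes to a Markov decision process and imports a concentration property from~\cite{cd11}. That property determines the length of each round and yields a probabilistic estimate for it.

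In this paper, we prove the theorem without these steps. An offline strategy induces a single run, so the number of surveillance cycles is not random. By linearity of expectation, only the mean penalties matter. Two observations then finish the proof. An accepting run closes a cycle whenever it returns to a state, so it cannot beat the cheapest cycle. The run of the strategy spends all but $O(\sqrt n)$ of its first $n$ steps making complete turns around that cycle.

The proof covers every choice of round lengths allowed in~\cite{scb13}. It also covers the choice of $i$ surveillance cycles in round $i$, which avoids the enumeration of exponentially many penalty sequences used there to compute the lengths. Two statements of~\cite{scb13} cannot be kept. The closed formula for the expected penalty is incorrect, and the theorem is false if that formula is used, so we use the true expected penalty. The optimality claim for the online strategy \cite[Theorem~2]{scb13} is false as well. We give a counterexample for each.

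The strategy, and the computation of its cycle by Karp's algorithm~\cite{karp}, are those of~\cite{scb13}. For deterministic costs, the idea of visiting accepting states more and more rarely is well known from the mean-payoff parity games of Chatterjee, Henzinger and Jurdzi\'{n}ski~\cite{chj05}. The closest argument to ours is that of Bouyer et al.\ \cite[Lemma~2]{bmou11}, who play an optimal mean-payoff strategy for $i$ steps in round $i$. Wolff, Topcu and Murray~\cite{wtm12} solved the LTL control problem for deterministic weighted average costs. Our contribution is to reduce the theorem for random penalties to an elementary count of this kind. The journal version~\cite{scb15} of~\cite{scb13} also models penalties as Markov chains, and it already presents the online strategies as heuristics with no guarantee of optimality.

Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:pf} states the problem. The whole proof is in Sec.~\ref{sec:solution}. Sec.~\ref{sec:discussion} gives extensions, and Sec.~\ref{sec:casestudy} contains the two examples.

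\section{Preliminaries}\label{sec:prelim}

We write $\nat=\{1,2,\ldots\}$, and $\rho^{(n)}=u_0\ldots u_n$ for a prefix of a sequence $\rho=u_0u_1\ldots$.

\begin{definition}
A transition system (TS) $\dts=(S,T,AP,L,w)$ consists of a finite set of states $S$, transitions $T\subseteq S\times S$, a finite set of propositions $AP$, labels $L\colon S\to 2^{AP}$ and weights $w\colon T\to\nat$. Every state has a successor, and one state $s_{init}$ is initial.
\end{definition}

A \emph{run} is an infinite path, starting in the initial state unless stated otherwise. A \emph{finite run} is a finite path. A \emph{cycle} is a finite run $c_0\ldots c_m$ with a transition from $c_m$ to $c_0$. It may repeat states.

\begin{definition}
A strategy assigns to every finite run a successor of its last state.
\end{definition}

A strategy induces exactly one run, and every run is induced by some strategy. We may therefore compare runs instead of strategies.

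For every LTL formula $\phi$ there is a B\"{u}chi automaton $(Q,2^{AP},\delta,q_0,F)$ that accepts exactly the words satisfying $\phi$~\cite{baier}. We fix one, with a total transition relation.

\begin{definition}
The product $\product$ is the TS with states $S_{\product}=S\times Q$ and initial state $(s_{init},q_0)$. It has a transition from $(s,q)$ to $(s',q')$ if $(s,s')\in T$ and $(q,L(s),q')\in\delta$. Labels and weights are inherited from $\dts$. The states in $S\times F$ are accepting, and a run is accepting if it visits them infinitely often.
\end{definition}

The runs of $\dts$ that satisfy $\phi$ are exactly the projections of the accepting runs of $\product$. An \emph{accepting strongly connected component} (ASCC) is a reachable strongly connected component $\scc$ of $\product$ that contains a cycle and whose set $F_{\scc}$ of accepting states is non-empty.

\section{Problem Formulation}\label{sec:pf}

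We recall the setting of~\cite{scb13}. Weights are durations, so a run $\rho=u_0u_1\ldots$ visits $u_i$ at time $t_i=\sum_{j<i}w((u_j,u_{j+1}))\geq i$.

Fix a rate $r\in\nat$ and probabilities $p\colon S\to(0,1]$. The \emph{penalty} $g(s,t)$ of a state $s$ at times $t=0,1,\ldots$ is a Markov chain on $\{0,\frac1r,\ldots,1\}$, started from the uniform distribution and unaffected by the run. A value below $1$ grows by $\frac1r$ in one time unit. The value $1$ is kept with probability $p(s)$ and is otherwise replaced by $0$. A state $(s,q)$ of $\product$ has the penalty of $s$.

The specification is an LTL formula
\begin{equation}\label{eq:phi}
\phi=\varphi\wedge\G\F\,\pisur,
\end{equation}
which we assume to be satisfied by some run of $\dts$. States labeled with $\pisur$ are \emph{surveillance states}. Every step into such a state completes a \emph{surveillance cycle}. Let $\sharp(\rho^{(n)})$ be the number of surveillance cycles completed in $\rho^{(n)}$, plus one if $u_n$ is not a surveillance state. The expected average penalty per surveillance cycle is
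\begin{equation}\label{eq:appc}
V(\rho)=\limsup_{n\to\infty}E\Big(\frac{\sum_{i=0}^n g(u_i,t_i)}{\sharp(\rho^{(n)})}\Big).
\end{equation}

\begin{problem}\label{pr:appc}
Among the strategies for $\dts$ whose run $\rho$ satisfies $\phi$, find one that minimizes $V(\rho)$.
\end{problem}

As in \cite[Definition~3]{scb13}, a strategy depends only on the states visited so far and not on the penalties.

\section{Solution}\label{sec:solution}

Projection preserves $V$, so we need an accepting run of $\product$ with the least value. By Eq.~(\ref{eq:phi}), every accepting run visits surveillance states infinitely often.

\subsection{Expected penalties}

We use one standard fact: the distribution of a finite irreducible aperiodic Markov chain converges geometrically fast, from any initial state, to its unique stationary distribution \cite[Theorem~4.9]{lp}.

If $p(s)<1$, the penalty of $s$ is irreducible, and it is aperiodic because $p(s)>0$. The balance equations are solved by giving mass $1$ to the value $1$ and mass $1-p(s)$ to each of the other $r$ values. Normalizing and taking the mean, we get
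\begin{equation}\label{eq:penexp}
\penexp(s):=\lim_{t\to\infty}E\,g(s,t)=\frac12+\frac{p(s)}{2\big(1+r(1-p(s))\big)}.
\end{equation}
This also holds for $p(s)=1$, since the penalty then equals $1$ from time $r$ on. Eq.~(\ref{eq:penexp}) replaces the expression $\frac12(1+p(s))$ in \cite[Eq.~(2)]{scb13}.

For a finite run $\sigma$, let $M(\sigma)$ be the sum of $\penexp$ over its entries, and let $N(\sigma)$ be the number of its entries that are surveillance states.

\begin{lemma}\label{lem:mean}
Every accepting run $\rho$ satisfies
\[
V(\rho)=\limsup_{n\to\infty}\frac{M(\rho^{(n)})}{N(\rho^{(n)})}.
\]
\end{lemma}

\begin{proof}
The denominator in Eq.~(\ref{eq:appc}) is not random. It differs by at most $1$ from $N(\rho^{(n)})$, which tends to infinity. Since $t_i\to\infty$ and there are finitely many states, $E\,g(u_i,t_i)-\penexp(u_i)\to0$. Hence the expected numerator is $M(\rho^{(n)})+o(n)$, where $M(\rho^{(n)})\geq n/2$.
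\end{proof}

\subsection{Offline control}

Let $V^*$ be the minimum of $M(\sigma)/N(\sigma)$ over all cycles $\sigma$ that lie in an ASCC and have $N(\sigma)>0$. Such cycles exist because $\phi$ is satisfiable. The minimum is attained: a cycle that repeats a state splits into two shorter cycles, one of which has $N>0$ and no larger ratio, so only finitely many cycles need to be compared. Fix any cycle $\cyc$ attaining $V^*$, and let $\scc$ be its ASCC.

The strategy $\stratoff$ is played in rounds $i=1,2,\ldots$, each with two phases.
\begin{enumerate}
\item Follow a path of minimum weight to $F_{\scc}$. Let $k_i\geq0$ be the number of its steps.
\item Follow a path of minimum weight to $\cyc$ and then keep going around $\cyc$. Stop as soon as $l_i$ surveillance cycles have been completed in this phase.
\end{enumerate}
If $k_i=0$, the motion of the previous second phase simply continues. We require only that
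\begin{equation}\label{eq:rounds}
l_i\geq1\ \text{ for all } i,\qquad l_i\geq i\ \text{ whenever } k_i>0.
\end{equation}
One possible choice is $l_i=i$. The strategy of~\cite{scb13} takes $l_i\geq\max\{j(\frac1i),\,i\cdot k_i\}$ for a certain function $j$ with values in $\nat$. It satisfies Eq.~(\ref{eq:rounds}) whatever $j$ is.

\begin{theorem}\label{th:main}
Let $\phi$ be satisfiable in $\dts$, let $\penexp$ be given by Eq.~(\ref{eq:penexp}), and let the round lengths satisfy Eq.~(\ref{eq:rounds}). Then the projection of $\stratoff$ to $\dts$ solves Problem~\ref{pr:appc}, and its value is $V^*$.
\end{theorem}

\begin{proof}
First let $\rho=u_0u_1\ldots$ be any accepting run. Choose $a$ such that $u_a$ is accepting and is visited infinitely often. Whenever $n\geq a$ and $u_{n+1}=u_a$, the segment $\sigma=u_a\ldots u_n$ is a cycle in an ASCC, so $M(\sigma)\geq V^*N(\sigma)$. Therefore
\[
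M(\rho^{(n)})\geq V^*\big(N(\rho^{(n)})-a\big)
\]
for infinitely many $n$. Since $N(\rho^{(n)})\to\infty$, Lemma~\ref{lem:mean} gives $V(\rho)\geq V^*$.

Now let $\rho$ be the run of $\stratoff$. Every phase ends, because $\scc$ is reachable and strongly connected and $\cyc$ contains a surveillance state. Every round visits $F_{\scc}$ and takes at least one step, so $\rho$ is accepting.

A round $i$ with $k_i>0$ takes at least $i$ steps. Hence only $O(\sqrt n)$ such rounds begin within $\rho^{(n)}$. Cut $\rho^{(n)}$ at their beginnings. Each piece consists of at most $2|S_{\product}|$ steps leading to $F_{\scc}$ and then to $\cyc$, followed by complete turns around $\cyc$ and at most one incomplete turn. So if $y_n$ is the total number of complete turns, only $O(\sqrt n)$ entries lie outside them. In particular $y_n$ grows linearly in $n$, and
\[
\frac{M(\rho^{(n)})}{N(\rho^{(n)})}
=\frac{y_nM(\cyc)+O(\sqrt n)}{y_nN(\cyc)+O(\sqrt n)}\longrightarrow V^*.
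\]
By Lemma~\ref{lem:mean}, $V(\rho)=V^*$.
\end{proof}

\subsubsection*{Complexity}

The cycle is computed as in~\cite{scb13}. For each ASCC, form a graph on its surveillance states. The edge from $u$ to $u'$ costs the least value of $M(u_0\ldots u_{n-1})$ over the finite runs $u_0\ldots u_n$ from $u$ to $u'$ with $n\geq1$ and no surveillance state in between. The edge is absent if there is no such run. These costs are shortest path distances, obtained by eliminating the other states one at a time as in the Floyd--Warshall algorithm.

Cutting a cycle $\sigma$ at its surveillance states gives a cycle of this graph with $N(\sigma)$ edges and cost at most $M(\sigma)$. Conversely, a cycle of the graph expands to a cycle of the ASCC whose ratio is the mean edge cost. Thus a cycle of least mean cost, taken over all ASCCs, expands to a valid choice of $\cyc$. Karp's algorithm~\cite{karp} finds it. With $l_i=i$, the whole strategy is computed from $\product$ in $O(|S_{\product}|^3)$ arithmetic operations.

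\section{Discussion}\label{sec:discussion}

The proof uses only that $E\,g(s,t)$ has a finite positive limit for every $s$. Theorem~\ref{th:main} therefore holds for all integrable penalties that have this property and are unaffected by the run, with $\penexp$ defined as that limit. The penalties need not be Markovian or independent.

The argument in~\cite{scb13} also asserts convergence with probability $1$, and its round lengths presuppose that the function $j$ exists. Theorem~\ref{th:main} needs neither fact. For completeness, we derive both.

\begin{proposition}\label{prop:as}
In the setting of Theorem~\ref{th:main}, with the penalties of Sec.~\ref{sec:pf}, the following hold.

(a) Along the run of $\stratoff$, the incurred average penalty per surveillance cycle tends to $V^*$ with probability $1$.

(b) For every $\epsilon>0$ there is $j(\epsilon)\in\nat$ with this property. A second phase that starts in any state of $\scc$ at any fixed time, and lasts $l\geq j(\epsilon)$ surveillance cycles, has average penalty at most $V^*+\epsilon$ with probability at least $1-\epsilon$.
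\end{proposition}

\begin{proof}
Fix a run $\rho$, with any starting state and time, and a state $s\in S$. Put $X_i=g(s,t_i)-\penexp(s)$ if $u_i$ projects to $s$, and $X_i=0$ otherwise. We have $|X_i|\leq1$ and $t_{i+k}-t_i\geq k$. The Markov property and geometric convergence give $|E(X_iX_{i+k})|\leq K\theta^k$ for some constants $K$ and $\theta<1$. Hence $E\big((\sum_{i\leq n}X_i)^2\big)=O(n)$. Summing over the finitely many $s$, we see that
\[
D_n=\sum_{i=0}^n g(u_i,t_i)-M(\rho^{(n)})
\]
satisfies $E(D_n^2)=O(n)$, uniformly in the run and its starting time.

By Chebyshev's inequality and the Borel--Cantelli lemma, $D_{k^2}/k^2\to0$ almost surely. As $|D_{n+1}-D_n|\leq1$, also $D_n/n\to0$ almost surely. Along the run of $\stratoff$, $N$ grows linearly and $M/N\to V^*$, which proves (a).

The phase in (b) has $O(l)$ steps and $M=lV^*+O(1)$. For large $l$, Chebyshev's inequality bounds the probability of an average above $V^*+\epsilon$ by $O(1/(\epsilon^2l))$.
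\end{proof}

\section{Case study}\label{sec:casestudy}

We now give the two counterexamples mentioned in the introduction. In both, the initial state $x$ is the only surveillance state, and the TS consists of two loops through $x$.

\subsection{The formula for the expected penalty}

Take $\phi=\G\F\,\pisur$, $r=5$, $p(x)=1$ and unit weights. One loop passes through two further states with $p=1$. The other passes through three further states with $p=\frac12$.

The expression $\frac12(1+p)$ assigns the loops the ratios $3$ and $\frac{13}{4}$, so it selects the first. By Eq.~(\ref{eq:penexp}), their true ratios are $3$ and $1+3\cdot\frac47=\frac{19}{7}$. The count in the proof of Theorem~\ref{th:main} shows that the strategy built on the first loop has value $3$, whereas $V^*=\frac{19}{7}$.

\subsection{The online strategy}

The online controller of~\cite{scb13} observes the penalties of the states within distance $v$. In the second phase, it compares routes to the next surveillance state of $\cyc$, including those that take no more steps than following $\cyc$. It chooses the route with the least predicted average penalty. If a state is visible and will be reached within $h$ time units, its penalty is predicted by the conditional expectation given its current value. Otherwise it is predicted by $\penexp$. We show that this controller can have a larger value in Eq.~(\ref{eq:appc}) than the offline strategy.

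Let the loops be $x\to a\to x$ and $x\to b\to x$, with $w((x,a))=2$ and all other weights equal to $1$. Take independent penalties with
\[
r=1,\quad p(x)=\tfrac12,\quad p(a)=\tfrac7{10},\quad p(b)=1,
\]
and let $v=1$ and $h=3$. The formula is $\G(\pisur\vee\X\,\pisur)\wedge\G\F\,\pisur$. We use its deterministic automaton in which all states except a sink are accepting, so the first phase is empty in every round after the first. The expected penalties of $x,a,b$ are $\frac23,\frac{10}{13},1$. Thus $\cyc$ passes through $a$, and $V^*=\frac{56}{39}$.

From $x$, the states $x$ and $b$ are visible but $a$ is not. Both routes complete one surveillance cycle, so the controller compares their predicted total penalties:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
penalty seen at $x$ & through $a$ & through $b$\\ \hline
$0$ & $\frac{10}{13}+\frac34$ & $1+\frac12$\\
$1$ & $\frac{10}{13}+\frac58$ & $1+\frac34$
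\end{tabular}
\end{center}
The second summand is the probability that $x$ has penalty $1$ on return. The controller chooses $b$ after seeing $0$ and $a$ after seeing $1$. It makes the same choices if $\frac{10}{13}$ is replaced by $\frac12(1+p(a))=\frac{17}{20}$.

The penalties at successive visits to $x$ then form a Markov chain that moves from $0$ to $1$ with probability $\frac12$, and from $1$ to $0$ with probability $\frac38$. Its stationary probability of $1$ is $\frac47$. The visits to $a$ are independent of the penalty of $a$. Every surveillance cycle has two steps, so the denominator in Eq.~(\ref{eq:appc}) is still not random. The value of the online controller is therefore
\[
\frac47+\frac47\cdot\frac{10}{13}+\frac37\cdot1=\frac{131}{91}=V^*+\frac1{273}.
\]
Hence Theorem~\ref{th:main} does not extend to this controller, even in the weak sense of doing at least as well as the offline strategy.

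\end{document}
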